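\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Square-Root Regret without Knowing the Network:\\ Multi-Armed Bandits with Supermodular Interference}
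\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pricing and in vaccination campaigns, the outcome of one unit depends on how other units are treated, and the network carrying these effects is often unobserved. Suppose a learner assigns one of $\Act$ treatments to each of $N$ units for $T$ rounds, and each reward depends on at most $s$ treatments. For an unknown network, Agarwal et al.\ (2024) obtained regret $\wt O(N^{1/3}(\Act^sT)^{2/3})$. We show that the exponent $2/3$, the power of $N$ and the exponential dependence on $s$ can be removed simultaneously when rewards are \emph{supermodular}. This nonparametric class includes additive spillovers, revenue under linear demand for competing goods, and the probability of escaping infection. On an unknown undirected network, our algorithm has regret $\wt O(s^3\Act^2\sqrt T)$ with high probability, where $N$ enters only through logarithms. The rewards may be chosen by an adaptive adversary, and edges may be arbitrarily weak. On directed networks in which each unit influences at most $D$ rewards, the regret is $\wt O(s^{5/2}\Act^2\sqrt{(D+s)T})$, and we prove that $\sqrt{DT}$ is necessary for $D\le T^{1/3}$. For a known network we give a polynomial-time algorithm with regret $O((s\Act)^{3/2}\sqrt{T\log T})$. The main idea is to explore with a Gaussian field adapted to a learned metric on the units. Such a field is informative about all possible neighborhoods at once.
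\end{abstract}

\section{Introduction}

A marketplace that discounts one good changes the revenue of its competitors. A health authority that vaccinates one person changes the risk faced by that person's contacts. In both cases the decision-maker must learn a joint assignment for many interacting units, often without knowing who affects whom, and in far fewer rounds than there are units.

Agarwal, Agarwal, Masoero and Whitehouse \cite{aamw} formalized this as a multi-armed bandit problem with $N$ units, $\Act$ treatments per unit and neighborhoods of size $s$. When the network is unknown, their explore-then-commit algorithm has regret $\wt O(N^{1/3}(\Act^sT)^{2/3})$. Appealing to a lower bound for sparse linear bandits \cite{hao}, they argued that the exponent $2/3$ cannot be lowered. Exponential dependence on $s$ is unavoidable for arbitrary rewards even when the network is known \cite{jsk}, and it makes the bounds vacuous for neighborhoods of a few dozen units. It can be avoided by assuming linear rewards \cite{wbbr}. In that case, however, treatments do not interact, and the best treatment of each unit can be chosen separately.

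This leaves a basic question. \emph{When treatments do interact, can one learn on a large unknown network at the rate $\sqrt T$, with polynomial dependence on the neighborhood size?} We show that one can whenever the rewards are supermodular, which is the standard formalization of complementarity \cite{topkis}. A supermodular reward still has about $\Act^s$ free parameters, and the best treatment of a unit can depend on the rewards of units arbitrarily far away. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Rewards & Knowledge of the network & Regret per unit, up to logarithms & Source\\
\midrule
arbitrary, fixed & full & $\sqrt{\Act^sT}$ & \cite{jsk}\\
arbitrary, fixed & only $s$ & $N^{1/3}(\Act^sT)^{2/3}$ & \cite{aamw}\\
linear, fixed, $\Act=2$ & degrees & $s\sqrt T$ & \cite{wbbr}\\
linear, fixed, $\Act=2$ & only $s$ & $(sT)^{2/3}$ & \cite{wbbr}\\
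\midrule
supermodular, adversarial & full & $(s\Act)^{3/2}\sqrt T$ & Thm.~\ref{thm:known}\\
supermodular, adversarial & degrees, or only $s$ if undirected & $s^3\Act^2\sqrt T$ & Thm.~\ref{thm:unknown}\\
supermodular, adversarial & $s$ and an influence bound $D$ & $s^{5/2}\Act^2\sqrt{(D+s)T}$ & Thm.~\ref{thm:unknown}\\
\bottomrule
\end{tabular}
\caption{Regret bounds. ``Degrees'' means that the learner knows $s$ and how many rewards each unit influences, but not which ones.}
\label{tab}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For a known network, we give a polynomial-time algorithm whose regret is $O((s\Act)^{3/2}\sqrt{T\log T})$, with no dependence on $N$. Only the average reward needs to be supermodular.
\item Our main result is that $\mathrm{poly}(s,\Act,\log(NT))\sqrt T$ regret remains achievable when the network is unknown, provided it is undirected or its degrees are known. The guarantee holds with high probability against an adaptive adversary. The algorithm runs in polynomial time for each fixed $s$.
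\item If only a bound $D$ on each unit's influence is available, the regret grows as $\sqrt{DT}$. We prove a lower bound of order $\min\{\sqrt{DT},T^{2/3}\}$. Thus this dependence is optimal for $D\le T^{1/3}$, and some control of influence is necessary.
\end{enumerate}

\section{Related Work}

\textbf{Bandits with interference.}
Our model is that of \cite{aamw}, extended to time-varying rewards. For known networks, Jamshidi et al.\ \cite{jsk} obtain $\wt O(\sqrt{\Act^sT})$ and prove lower bounds that are exponential in the degree. The associated offline problem is NP-hard \cite{setk}. Jia et al.\ \cite{jia} treat adversarial rewards on a known grid and compete with assignments that give every unit the same treatment. Gleich et al.\ \cite{glv} also study adaptive policy learning with an unknown graph. The closest result to our main theorem is due to Wang et al.\ \cite{wbbr}, who show that knowing the degrees suffices for $\sqrt T$ regret with fixed linear rewards. Their algorithm estimates the sign of each unit's total effect separately, which relies on linearity.

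\textbf{Convex and submodular bandits.}
Maximizing a supermodular reward is the same as minimizing a submodular loss. Hazan and Kale \cite{hk} introduced the bandit version of this problem and obtained $T^{2/3}$ regret by threshold rounding of the Lov\'asz extension. Methods for bandit convex optimization give $\sqrt T$ regret \cite{bel}, most recently with the factor $(\text{dimension})^{3/2}$ \cite{bjlr}. Here the dimension is about $N\Act$, so these bounds are informative only when $T$ exceeds a power of $N$.

\textbf{Borrowed tools.}
Our surrogate losses follow the idea of optimistic smoothing in \cite{bel,lg}. Their analysis uses a Gaussian computation of Slepian type \cite{slepian}. The exploration field is a multiscale Hilbert embedding in the spirit of Bourgain \cite{bourgain}, and the bonus is a smooth form of the ball-growing argument of Leighton and Rao \cite{lr}. Discarding a candidate neighborhood by comparing it with its supersets comes from work on factored MDPs \cite{rm}. We also use locally consistent marginals \cite{sa}, the hyperbolic entropy \cite{ghs}, implicit exploration \cite{neu}, and a bonus that cancels the variance at the comparator, as in Exp3.P \cite{auer}.

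\section{Model \& Background}

We first describe the interaction and the notion of regret. We then recall what we need about the Lov\'asz extension, and finally state our assumptions.

\subsection{Problem Set-up}

There are $N$ units, $T\ge2$ rounds and $\Act\ge 2$ ordered treatments $[\Act]=\{1,\dots,\Act\}$. At the start of round $t$, the environment chooses reward functions $r_{nt}:[\Act]^N\to[0,1]$, possibly depending on the past. The learner then draws an assignment $a_t\in[\Act]^N$ and observes $R_{nt}=r_{nt}(a_t)+\epsilon_{nt}$ for every $n\in[N]$. The setting of \cite{aamw} is the case $r_{nt}=r_n$.

\begin{ass}\label{ass:noise}
Given the past, the current reward functions and the learner's random choices in round $t$, each $\epsilon_{nt}$ satisfies $\E e^{u\epsilon_{nt}}\le e^{u^2/2}$ for all $u\in\R$.
\end{ass}

\textbf{Regret.} With $\bar r_t=N^{-1}\sum_nr_{nt}$, let
\[
\Reg_T(y)=\sum_{t=1}^T\big(\bar r_t(y)-\bar r_t(a_t)\big),\qquad \Reg_T=\max_{y\in[\Act]^N}\Reg_T(y).
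\]
We work with the losses $f_{nt}=1-r_{nt}$ and the observations $X_{nt}=1-R_{nt}$. The symbol $\E_t$ denotes expectation given the past and the reward functions of round $t$. Constants in $O(\cdot)$ are universal. As is customary, we assume that convex programs are solved exactly.

\subsection{Background on the Lov\'asz Extension}

A function $f$ is \emph{submodular} if $f(a\vee b)+f(a\wedge b)\le f(a)+f(b)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. It is \emph{supermodular} if $-f$ is submodular.

\textbf{Threshold encoding of assignments.}
For $S\subseteq[N]$ let $V_S=(S\times[\Act-1])\cup\{\top,\bot\}$, and put $V=V_{[N]}$. We encode $a\in[\Act]^N$ by the vector $v(a)\in\{0,1\}^V$ with
\[
v_{(m,k)}(a)=\one\{a_m>k\},\qquad v_\top(a)=1,\qquad v_\bot(a)=0 .
\]
An assignment $a$ \emph{cuts} the pair $\{i,j\}$ if $v_i(a)\ne v_j(a)$. The \emph{chain} of unit $m$ is the sequence $\top,(m,1),\dots,(m,\Act-1),\bot$. Call $z\in\R^V$ \emph{admissible} if its entries are distinct and decrease along every chain. For admissible $z$ and $\theta\in[z_\bot,z_\top)$, let $a(z,\theta)$ be the assignment whose encoding is $(\one\{z_i>\theta\})_{i\in V}$.

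\textbf{Greedy vectors.}
Suppose $f$ depends only on the units in $S$, and $z$ is admissible. List $V_S$ as $i_0=\top,i_1,\dots,i_{p+1}=\bot$ in decreasing order of $z$. The $k$th \emph{gap} of $V_S$ is $[z_{i_{k+1}},z_{i_k})$. As $\theta$ ranges over this gap, $f(a(z,\theta))$ takes a single value $f_k$. With $e_i$ the standard basis vectors, define
\begin{equation}\label{eq:greedy}
g^f(z)=\sum_{k=0}^pf_k\,(e_{i_k}-e_{i_{k+1}}),\qquad\text{so that}\qquad \langle g^f(z),z\rangle=\int_{z_\bot}^{z_\top}f(a(z,\theta))\,d\theta .
\end{equation}
Enlarging $S$ only subdivides gaps, so it does not change $g^f(z)$. Also, $g^f$ is linear in $f$.

Part (a) of the next proposition is classical \cite{edmonds,lovasz}. Both parts are proved in Appendix~\ref{app:prop}.

\begin{prop}\label{prop}
Let $f:[\Act]^N\to[0,1]$ be submodular and depend only on $S$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
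\item $\langle g^f(z),v(y)\rangle\le f(y)$ for every admissible $z$ and every $y\in[\Act]^N$.
\item The map $g^f$ has an extension to all $z\in\R^{V_S}$ with distinct entries, with $\|g^f(z)\|_\infty\le|V_S|$ and the following property. Let $x\in\R^{V_S}$, and let $\xi,H\in\R^{V_S}$ be jointly Gaussian and centered. Suppose that $x+\xi$ almost surely has distinct entries and that $\Cov(H_i-H_j,\xi_i-\xi_j)\ge0$ for all $i,j$. Then $\E\langle g^f(x+\xi),H\rangle\ge0$.
\end{enumerate}
\end{prop}

\subsection{Model: Supermodular Network Interference}

\begin{ass}[Sparse interference]\label{ass:sparse}
There are fixed sets $\calN(n)\subseteq[N]$, each of size at most a known integer $s\in[N]$, such that $r_{nt}(a)$ depends only on $(a_m:m\in\calN(n))$.
\end{ass}

\begin{ass}[Complementarity]\label{ass:super}
Every $r_{nt}$ is supermodular.
\end{ass}

After rescaling to $[0,1]$, Assumption~\ref{ass:super} covers all nonnegative combinations of the following rewards.
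\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Additive effects $\sum_mh_{nm}(a_m)$ of any sign, including treatment costs.
\item The revenue $p_n(b_n-c_{nn}p_n+\sum_{m\ne n}c_{nm}p_m)$ of a good with competitors, where $c_{nm}\ge0$ and the price $p_m$ increases with $a_m$.
\item The probability $\prod_m\pi_{nm}(a_m)$ of escaping infection from independent contacts, where each $\pi_{nm}$ increases with the dose.
\item Any convex function of an exposure $\sum_mc_{nm}a_m$ with $c_{nm}\ge0$.
\end{itemize}
It excludes saturating spillovers, such as strictly concave functions of the exposure.

Throughout we write $d=2s\Act$. Thus $|V_U|\le d$ whenever $|U|\le2s$.

\section{Supermodular Bandits with Known Interference}

The natural approach is to maintain a vector $x$, play $a(x,\theta)$ for a uniform $\theta$, and estimate \eqref{eq:greedy} by importance weighting. A short gap between $x_i$ and $x_j$ then produces variance $1/|x_i-x_j|$, but only in the direction $e_i-e_j$. We use a regularizer with matching curvature in that direction:
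\[
\psi(u)=\int_0^u\operatorname{arcsinh}(z/\gamma)\,dz,\qquad \Psi(x)=\sum_{n=1}^N\ \sum_{\{i,j\}\subseteq V_{\calN(n)}}\psi(x_i-x_j).
\]
Here $1/\gamma\ge\Act$ is an integer. Near-ties are broken at random within the \emph{cells} $[(c-\frac12)\gamma,(c+\frac12)\gamma)$, $c\in\mathbb Z$. Let $\mathcal X$ be the set of $x\in\R^V$ with $x_\top=1$ and $x_\bot=0$ that decrease by at least $\gamma$ at each step of every chain.

\begin{algorithm}[H]
\caption{Network Threshold Learning with Known Interference}\label{alg:known}
\begin{algorithmic}[1]
\State \textbf{Input:} neighborhoods $\calN(n)$, cell width $\gamma$. Set $\eta=\gamma/3$.
\For{$t=1,\dots,T$}
\State Choose $x_t\in\arg\min_{x\in\mathcal X}\ \sum_{u<t}\sum_n\langle\wh g_{nu},x\rangle+\Psi(x)/\eta$.
\State Set $Z_\top=1$ and $Z_\bot=0$. Draw every other $Z_i$ independently and uniformly from the cell of $x_{t,i}$.
\State Draw $\theta$ uniformly from $[0,1)$ and play $a(Z,\theta)$.
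\For{$n\in[N]$}
\State Find the gap $[Z_{i_{k+1}},Z_{i_k})$ of $V_{\calN(n)}$ that contains $\theta$. Let $p_k$ be the mean length of gap $k$ given $x_t$.
\State Let $P$ be the set of $i\in V_{\calN(n)}$ with $Z_i>\theta$ and $Z_i$ in the cell of $Z_{i_k}$.
\State Let $Q$ be the set of $j\in V_{\calN(n)}$ with $Z_j\le\theta$ and $Z_j$ in the cell of $Z_{i_{k+1}}$.
\State Set $\wh g_{nt}=\frac{X_{nt}}{p_k|P||Q|}\sum_{i\in P,\,j\in Q}(e_i-e_j)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Each round solves one convex program in $N(\Act-1)$ variables. Closed forms for $p_k$ appear in the proof of Lemma~\ref{lem:known}.

\subsection{Regret Analysis}

The following bound is proved in Appendix~\ref{app:known}.

\begin{theorem}\label{thm:known}
Let Assumptions~\ref{ass:noise} and~\ref{ass:sparse} hold, and let every $\bar r_t$ be supermodular. With $1/\gamma=\max\{\Act,\lceil\sqrt{T/(d\log T)}\rceil\}$, Algorithm~\ref{alg:known} satisfies
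\[
\max_{y\in[\Act]^N}\E\,\Reg_T(y)=O\big((s\Act)^{3/2}\sqrt{T\log T}\big).
\]
\end{theorem}

If the rewards are fixed in advance, the left side equals $\E\,\Reg_T$. The theorem places no limit on how many rewards a single unit influences.

\section{Supermodular Bandits with Unknown Interference}\label{sec:unknown}

We now suppose that the sets $\calN(n)$ are hidden. Besides $s$, the learner has only the following information.

\begin{ass}[Bounded influence]\label{ass:infl}
The learner knows numbers $D_m\le N$ such that unit $m$ belongs to at most $D_m$ neighborhoods. We write $D=N^{-1}\sum_mD_m$.
\end{ass}

If the network is undirected, meaning that $m\in\calN(n)$ if and only if $n\in\calN(m)$, we can take $D_m=s$. If the $D_m$ are the exact degrees, then $D\le s$, even when some units influence everyone.

Algorithm~\ref{alg:known} relies on knowing which pairs of coordinates must be told apart. Without the graph, any pair may matter. Randomizing all units independently would separate every pair, but can cost constant regret per round. We therefore learn a metric that records how far each pair can be separated cheaply. The construction has five parts and uses the parameters
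\begin{gather*}
L=\lceil C_0\log(N\Act T/\delta)\rceil,\qquad \lambda=\frac1{d\sqrt L},\qquad \sigma=\frac{\lambda}{32dL^2},\qquad \kappa=\frac{8L^2}{\sigma},\\
\tau=\frac1{\Act^2L^2\sqrt{s(D+s)T}},\qquad \eta=\frac{\tau}{4\sqrt L},\qquad \alpha=30\tau\kappa,\qquad \beta=\frac{14sL}{\tau}.
\end{gather*}
Here $\delta$ is the failure probability and $C_0$ is a sufficiently large universal constant.

\textbf{Local distributions and their metric.}
Let $\calM_0$ be the set of families $\mu=(\mu_S)_{|S|\le\max\{s,3\}}$ of distributions on $[\Act]^S$ that are consistent under marginalization. Every distribution on $[\Act]^N$, and so every assignment, defines such a family. Let $\calM=(1-\frac1T)\calM_0+\frac1T\,\mathcal U$, where $\mathcal U$ is the uniform distribution. For $i,j\in V$, put
\[
\ell_\mu(i,j)=\P_{y\sim\mu}\big(v_i(y)\ne v_j(y)\big).
\]
This quantity is linear in $\mu$. For the next two parts, fix $\mu\in\calM$ and write $\ell=\ell_\mu$ and $x_i=\ell(i,\bot)$.

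\textbf{Exploration.}
Let $\calR=\{2^{-1},\dots,2^{-L}\}$, and let $\zeta=(\zeta_{\rho,j})_{\rho\in\calR,j\in V}$ be independent standard Gaussians. Define
\[
K_\rho(i,j)=\frac{e^{-\ell(i,j)/\rho}}{\sum_{k\in V}e^{-\ell(i,k)/\rho}},\qquad G_\rho(i)=\sum_{j\in V}\sqrt{K_\rho(i,j)}\,\zeta_{\rho,j},\qquad \xi_i=\sigma\sum_{\rho\in\calR}\rho\,G_\rho(i),
\]
and $Z=x+\xi$. Let $\calE$ be the event that $|G_\rho(i)|\le\sqrt L$ and $|\xi_i-\xi_j|\le\ell(i,j)/2$ for all $\rho,i,j$. The procedure $\textsc{Sample}(\mu)$ draws $\zeta$, and then draws $\theta$ uniformly from $[Z_\bot,Z_\bot+2]$. It repeats this until $\calE$ holds and $\theta<Z_\top$, and returns $a(Z,\theta)$.

\textbf{Estimation.}
For $|S|=s$ and an assignment $y$, let $\Delta_S(y)$ be the least value of $\ell(i,j)$ over the pairs in $V_S$ that $y$ cuts. Let $\rho_S(y)$ be the largest $\rho\in\calR$ with $\rho\le\Delta_S(y)/(2L)$. For $|U|\le2s$, let $[Z_{i^-},Z_{i^+})$ be the gap of $V_U$ that contains $\theta$. Define
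\begin{gather*}
\omega^S(y)=1+\lambda\sum_{i\in V_S}v_i(y)\,G_{\rho_S(y)}(i),\qquad \phi^U(y)=\frac{v_{i^+}(y)-v_{i^-}(y)}{Z_{i^+}-Z_{i^-}+\tau},\\
\Gamma^U(y)=d^2+\sum_{\{i,j\}\subseteq V_U}\frac{|v_i(y)-v_j(y)|}{\ell(i,j)} .
\end{gather*}
The factor $\phi^U$ is the importance weight for \eqref{eq:greedy}, and $\Gamma^U$ controls its variance. The factor $\omega^S(y)$ tilts the noise towards $y$. This tilt makes the estimates account for the cost of exploration (Lemma~\ref{lem:surrogate}).

A subscript $t$ refers to these objects in round $t$. For $S\subseteq U$, set
\[
\wh f^{S,U}_{nt}(y)=X_{nt}\,\omega^S_t(y)\,\phi^U_t(y),\qquad \wh f^S_{nt}=\wh f^{S,S}_{nt},\qquad \wh f^S_{nt}(\mu)=\E_{y\sim\mu_S}\wh f^S_{nt}(y).
\]

\textbf{Testing.}
Each unit $n$ keeps a list $\calS_{nt}$ of candidate neighborhoods of size $s$. Let $q_{nt}$ be the uniform distribution on this list, or zero if the list is empty. A candidate $S$ is discarded when a superset $U$ reveals more regret than $S$ reports. The discrepancy in round $t$ is
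\[
\Lambda^{S,U}_{nt}(y)=\big[X_{nt}-\wh f^{S,U}_{nt}(y)\big]-\big[\wh f^S_{nt}(\mu_t)-\wh f^S_{nt}(y)\big].
\]

\textbf{Regularizer and bonus.}
Let $\bar q_{nt}(S)=\max_{u\le t}q_{nu}(S)$. Define the weights $w_t(\top)=w_t(\bot)=N$ and $w_t(m,k)=D_m+\sum_n\sum_{S\ni m}q_{nt}(S)$, and the convex functions
\[
\Psi_t(\mu)=\sum_{n,S}\bar q_{nt}(S)\,\KL(\mu_S\|\mathcal U_S),\qquad
\Phi_t(\mu)=110\,\alpha d\sum_{i\in V}w_t(i)\sum_{\rho\in\calR}\log\sum_{j\in V}e^{-\ell_\mu(i,j)/\rho}.
\]
The function $\Phi_t$ favors metrics whose balls contain few points. Its gradient compensates for the variance $\Gamma$ on every graph that satisfies Assumption~\ref{ass:infl} (Lemma~\ref{lem:bonus}).

\begin{algorithm}[H]
\caption{Network Metric Exploration with Unknown Interference}\label{alg:unknown}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$, $s$, $(D_m)$, $\delta$. Let each $\calS_{n1}$ contain all $s$-subsets of $[N]$.
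\For{$t=1,\dots,T$}
\State Choose $\mu_t\in\arg\min_{\mu\in\calM}\ \sum_{u<t}\big(c_u(\mu)-B_u(\mu)\big)+\Phi_t(\mu)+\Psi_t(\mu)/\eta$.
\State Play $a_t=\textsc{Sample}(\mu_t)$ and observe $X_{1t},\dots,X_{Nt}$.
\State Define $c_t(\mu)=\sum_{n,S}q_{nt}(S)\wh f^S_{nt}(\mu)$ and $B_t(\mu)=-\langle\nabla\Phi_t(\mu_t),\mu\rangle$.
\For{$n\in[N]$}
\State Form $\calS_{n,t+1}$ by deleting each $S\in\calS_{nt}$ for which $\sum_{u=t_0}^t\big(\Lambda^{S,U}_{nu}(y)-\alpha\Gamma^U_u(y)\big)>\beta$ for some $t_0\le t$, some $U\supseteq S$ with $|U|\le2s$, and some $y\in[\Act]^U$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Each round solves one convex program in $(N\Act)^{O(s)}$ variables and updates $(N\Act)^{O(s)}$ test statistics. No search over the $\Act^N$ assignments is needed.

\subsection{Regret Analysis}

Our main theorem is proved in Appendix~\ref{app:unknown}.

\begin{theorem}\label{thm:unknown}
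Let Assumptions~\ref{ass:noise}--\ref{ass:infl} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:unknown} satisfies
\[
\Reg_T=O\Big(s^{5/2}\Act^2\sqrt{(D+s)T}\,\log^{9/2}\frac{N\Act T}{\delta}\Big).
\]
In particular, the regret on an unknown undirected network is $\wt O(s^3\Act^2\sqrt T)$.
\end{theorem}

\paragraph{Comparison to other approaches.}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Learning the graph first.} Detecting effects of size $\varepsilon$ takes about $\varepsilon^{-2}$ uniformly random rounds, and ignoring them can cost $\varepsilon T$. This trade-off is the source of the rate $T^{2/3}$ in \cite{aamw}. Algorithm~\ref{alg:unknown} need not identify the graph. It may keep a wrong candidate indefinitely, as long as that candidate does not hide regret.
\item \emph{A single convex bandit.} Using only the average reward leads to a convex bandit problem in dimension about $N\Act$. By using the individual rewards, Theorem~\ref{thm:unknown} reaches average regret $\varepsilon$ after a number of rounds that is polylogarithmic in $N$.
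\item \emph{Linear rewards.} With known degrees, Theorem~\ref{thm:unknown} extends the $\sqrt T$ rate of \cite{wbbr} to interactions of every order and to adversarial rewards, at the price of a larger power of $s$.
\end{enumerate}

\subsection{Optimality in $D$ and $T$}

Assumption~\ref{ass:infl} cannot be dropped, even for additive rewards. The following is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\Act=s=2$, let $D\ge2$ be an integer, and let $N\ge8D^2$. For every learner there is an instance with fixed additive rewards and independent standard Gaussian noise, in which every unit belongs to at most $D$ neighborhoods and
\[
\E\,\Reg_T\ge\tfrac1{200}\min\big\{\sqrt{DT},\,T^{2/3}\big\}.
\]
\end{theorem}

\section{Conclusion}

When treatments are complements, an unknown undirected network can be handled with $\sqrt T$ regret that is polynomial in the degree and polylogarithmic in the number of units. On directed networks the learner pays for uncertainty about which units are influential, and this price is $\sqrt D$ for $D\le T^{1/3}$. Several questions remain. We have not determined the optimal powers of $s$ and $\Act$. Algorithm~\ref{alg:unknown} has large constants and runs in polynomial time only for fixed $s$, so a practical version would be valuable. It would also be interesting to know whether Theorem~\ref{thm:unknown} holds when only the average reward is supermodular.

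\appendix

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Let $W=S\times[\Act-1]$, and identify $y\in[\Act]^S$ with the set $\{i\in W:v_i(y)=1\}$. These sets form a family $\mathcal L$ that is closed under union and intersection and contains $\emptyset$ and $W$.

We first extend $f$ to all subsets of $W$, following \cite{schrijver}. Let $\overline C$ be the smallest member of $\mathcal L$ that contains $C$, and put
\[
h(C)=f(\overline C)+|\overline C|-|C|.
\]
The map $C\mapsto f(C)+|C|$ is nondecreasing and submodular on $\mathcal L$. Moreover, $\overline{C\cup C'}=\overline C\cup\overline{C'}$ and $\overline{C\cap C'}\subseteq\overline C\cap\overline{C'}$. Hence $h$ is submodular. It agrees with $f$ on $\mathcal L$ and takes values in $[0,|V_S|]$.

For $z\in\R^{V_S}$ with distinct entries, list $W$ as $i_1,\dots,i_p$ in decreasing order of $z$. Put $i_0=\top$, $i_{p+1}=\bot$ and $C_k=\{i_1,\dots,i_k\}$, and define $g^f(z)=\sum_{k=0}^ph(C_k)(e_{i_k}-e_{i_{k+1}})$. This extends \eqref{eq:greedy}, and $\|g^f(z)\|_\infty\le|V_S|$.

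(a) Let $C\in\mathcal L$ correspond to $y$. By submodularity,
\begin{align*}
\langle g^f(z),v(y)\rangle&=h(\emptyset)+\sum_{k:\,i_k\in C}\big(h(C_k)-h(C_{k-1})\big)\\
&\le h(\emptyset)+\sum_{k:\,i_k\in C}\big(h(C_k\cap C)-h(C_{k-1}\cap C)\big)=f(y).
\end{align*}

(b) The function $F(z)=\langle g^f(z),z\rangle$ extends to a Lipschitz function on $\R^{V_S}$. Its gradient is $g^f(z)$ wherever the entries of $z$ are distinct, and $F$ is unchanged when a constant is added to all entries. On any box $[-R,R]^{V_S}$, it equals $\int_{-R}^Rh(\{i\in W:z_i>\theta\})\,d\theta$ plus an affine function. Therefore $F$ is submodular on $\R^{V_S}$.

Let $F_\varepsilon$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $\varepsilon$. Its Hessian has nonpositive off-diagonal entries and zero row sums. Thus
\[
\nabla^2F_\varepsilon=\sum_{\{i,j\}}b_{ij}\,(e_i-e_j)(e_i-e_j)^{\mathsf T}
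\]
for bounded functions $b_{ij}\ge0$. Gaussian integration by parts gives
\[
\E\langle\nabla F_\varepsilon(x+\xi),H\rangle=\sum_{\{i,j\}}\E[b_{ij}(x+\xi)]\,\Cov(H_i-H_j,\xi_i-\xi_j)\ge0 .
\]
As $\varepsilon\to0$, the gradients $\nabla F_\varepsilon(x+\xi)$ stay bounded and converge almost surely to $g^f(x+\xi)$. Dominated convergence finishes the proof. \qed

\section{Proofs for Known Interference}\label{app:known}

\subsection{Helper Lemmas}

The first lemma is a standard bound for follow-the-regularized-leader, in a form that serves both algorithms. We write $\Br_\Psi$ for the Bregman divergence of $\Psi$.

\begin{lemma}\label{lem:ftrl}
On a compact convex set, let $c_t$ and $B_t$ be linear, and let $0\le\Psi_1\le\Psi_2\le\cdots$ be convex and differentiable. Suppose $x_t$ minimizes $J_t=\sum_{u<t}c_u-\sum_{u\le t}B_u+\Psi_t/\eta$. Then for every $x^*$ in the set,
\[
\sum_{t=1}^T\big(c_t(x_t)-c_t(x^*)+B_t(x^*)\big)\le\frac{\Psi_T(x^*)}\eta+\sum_{t=1}^T\big(B_t(x_t)+\mathrm{st}_t\big),
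\]
where $\mathrm{st}_t=\sup_x\{c_t(x_t)-c_t(x)-\Br_{\Psi_t}(x,x_t)/\eta\}$.
\end{lemma}

\begin{proof}
Let $m_t=\min(J_t+c_t)$ and $m_0=0$. First-order optimality gives $J_t(x)\ge J_t(x_t)+\Br_{\Psi_t}(x,x_t)/\eta$, so $m_t\ge J_t(x_t)+c_t(x_t)-\mathrm{st}_t$. Since the $\Psi_t$ are nonnegative and nondecreasing in $t$, we have $J_t(x_t)\ge m_{t-1}-B_t(x_t)$. Sum these inequalities over $t$ and use $m_T\le J_T(x^*)+c_T(x^*)$.
\end{proof}

\begin{lemma}\label{lem:known}
In Algorithm~\ref{alg:known}, $\E_t\wh g_{nt}=\E_tg^{f_{nt}}(Z)$. Moreover, $w=1/(p_k|P||Q|)$ satisfies $w\le3/\gamma$ and $w(|x_{t,i}-x_{t,j}|+\gamma)\le6$ for all $i\in P$ and $j\in Q$.
\end{lemma}

\begin{proof}
Consecutive elements of a chain lie in different cells, so $Z$ is almost surely admissible. The coordinates $\top$ and $\bot$ are alone in their cells and sit at the midpoints.

The ordering of $V_{\calN(n)}$ by $Z$ is uniform within each cell and is independent of the sorted values. Hence the index of the gap containing $\theta$ is independent of the ordering, and it equals $k$ with probability $p_k$. Given the set $\{i_0,\dots,i_k\}$, the value $f_k$ and the sets $P,Q$ are determined, $i_k$ is uniform on $P$, and $i_{k+1}$ is uniform on $Q$. Comparing with \eqref{eq:greedy} proves unbiasedness.

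If $P$ and $Q$ lie in the same cell, then $p_k=\gamma/(|P|+|Q|+1)$. Thus $1/w\ge\gamma/3$, while $|x_{t,i}-x_{t,j}|\le\gamma$. If they lie in different cells with $c\ge0$ cells in between, then $p_k=\gamma\big(c+\frac1{|P|+1}+\frac1{|Q|+1}\big)$. Thus $1/w\ge(c+1)\gamma$, while $|x_{t,i}-x_{t,j}|\le(c+2)\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

We may assume $T\ge d^3\log T$, since otherwise the claim follows from $\Reg_T\le T$. Then $1/\gamma=\lceil\sqrt{T/(d\log T)}\rceil$.

The convex conjugate of $\psi$ is $\psi^*(z)=\gamma(\cosh z-1)$, and $\gamma\cosh\psi'(u)=\sqrt{u^2+\gamma^2}$. Since $\cosh(z+b)\le e^{|b|}\cosh z$, for all $u,b\in\R$ we have
\[
\sup_{u'}\{b(u-u')-\Br_\psi(u',u)\}=\Br_{\psi^*}\big(\psi'(u)-b,\psi'(u)\big)\le\tfrac12b^2e^{|b|}(|u|+\gamma).
\]
Apply Lemma~\ref{lem:ftrl} with $c_t=\sum_n\langle\wh g_{nt},\cdot\rangle$ and $B_t=0$. To bound $\mathrm{st}_t$, use the last display for each unit $n$ and each pair in $P\times Q$, with $b=\eta wX_{nt}$. By Lemma~\ref{lem:known}, $|b|\le|X_{nt}|$, and unit $n$ contributes at most $3\eta X_{nt}^2e^{|X_{nt}|}/p_k$. There are at most $d$ gaps, and gap $k$ is chosen with probability $p_k$. Assumption~\ref{ass:noise} therefore gives $\E\,\mathrm{st}_t=O(\eta dN)$. We also have $\Psi\le Nd^2\log(3/\gamma)$ on $\mathcal X$.

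Fix $y$, and let $x^*=(1-\gamma\Act)v(y)+\gamma\Act\,\E v(y')$ with $y'$ uniform on $[\Act]^N$. Then $x^*\in\mathcal X$. Let $\bar f_t=1-\bar r_t$ and $g_t=g^{\bar f_t}(Z)=N^{-1}\sum_ng^{f_{nt}}(Z)$, so that $\|g_t\|_1\le d$. By \eqref{eq:greedy} and Proposition~\ref{prop}(a),
\[
\E_t\bar f_t(a_t)=\E_t\langle g_t,Z\rangle\le\E_t\langle g_t,x_t\rangle+\gamma d,\qquad \langle g_t,x^*\rangle\le\bar f_t(y)+\gamma\Act .
\]
Unbiasedness and Lemma~\ref{lem:ftrl} now yield
\[
\E\,\Reg_T(y)\le\frac1N\,\E\sum_t\big(c_t(x_t)-c_t(x^*)\big)+2\gamma dT=O\Big(\frac{d^2\log(3/\gamma)}{\gamma}+\gamma dT\Big).
\]
With our choice of $\gamma$, this is $O(d^{3/2}\sqrt{T\log T})$. \qed

\section{Proofs for Unknown Interference}\label{app:unknown}

Put $\varepsilon_0=2(L|V|+|V|^2)e^{-L/2}$. Since $s,D\le N$, a large enough $C_0$ ensures that
\begin{equation}\label{eq:L}
\begin{gathered}
d|V|e^{-L}\le\tfrac12,\qquad 2^{-L}\le\frac1{2L\Act T},\qquad 4d^2\sqrt{\varepsilon_0}\le\tau,\qquad \log(1+2/\tau)\le L,\\
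2(2N\Act T)^{3s}e^{-sL}+2NTe^{-L/2}+e^{-L}\le\delta .
\end{gathered}
\end{equation}
In particular, $\varepsilon_0\le1/2$ and $1+\log|V|\le L$.

\subsection{Helper Lemmas for Theorem~\ref{thm:unknown}}

The first four lemmas concern a single round with a fixed $\mu\in\calM$. In them, $\E$ and $\P$ refer to the Gaussian vector $\zeta$, and $\E_{\rm play}$ refers to the pair $(\zeta,\theta)$ accepted by \textsc{Sample}.

Any three coordinates involve at most three units, so $\ell$ obeys the triangle inequality. A uniform assignment cuts each pair with probability at least $1/\Act$, so $1/(\Act T)\le\ell(i,j)\le1$ for $i\ne j$. By \eqref{eq:L}, for every such distance $u$ the set $\calR$ contains a scale in $(\frac u{4L},\frac u{2L}]$. The triangle inequality also gives
\begin{equation}\label{eq:K}
K_\rho(i,k)\le e^{2\ell(i,j)/\rho}K_\rho(j,k)\qquad\text{for all }i,j,k\in V.
\end{equation}

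\begin{lemma}[Exploration field]\label{lem:field}
Let $C_\rho(i,j)=\E[G_\rho(i)G_\rho(j)]$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $C_\rho(i,j)\ge0$ and $C_\rho(i,i)=1$. If $\rho\le\ell(i,j)/(2L)$, then $C_\rho(i,j)\le1/(2d)$.
\item $\big(\frac{\sigma}{4L}\big)^2\ell(i,j)^2\le\Var(\xi_i-\xi_j)\le\sigma^2L\,\ell(i,j)^2$.
\item $\P(\calE^c)\le\varepsilon_0$. On $\calE$, the vector $Z$ is almost surely admissible and $0\le\omega^S(y)\le2$. Moreover, $\E[\omega^S(y)\mid\calE]=1$, and for every bounded function $\varphi$,
\begin{equation}\label{eq:play}
\E_{\rm play}\varphi(\zeta,\theta)=\E\Big[\int_{Z_\bot}^{Z_\top}\varphi(\zeta,\theta)\,d\theta\ \Big|\ \calE\Big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $C_\rho(i,j)=\sum_k\sqrt{K_\rho(i,k)K_\rho(j,k)}$. The denominator of $K_\rho$ is at least $1$, so the triangle inequality gives $C_\rho(i,j)\le|V|e^{-\ell(i,j)/(2\rho)}$. Now use \eqref{eq:L}.

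(b) The logarithmic mean is at most the arithmetic mean. Hence $(\sqrt p-\sqrt q)^2\le\frac{p+q}2\big(\frac12\log\frac pq\big)^2$ for $p,q>0$. Together with \eqref{eq:K}, this gives $\Var(G_\rho(i)-G_\rho(j))\le\ell(i,j)^2/\rho^2$. Summing over the $L$ independent scales proves the upper bound. For the lower bound, keep only the scale in $(\frac{\ell(i,j)}{4L},\frac{\ell(i,j)}{2L}]$. At that scale $\Var(G_\rho(i)-G_\rho(j))\ge1$ by (a).

(c) The probability bound follows from (b), the inequality $\sigma L\le\frac12$, and a union bound over Gaussian tails. By (b), ties in $Z$ have probability zero. If $i$ precedes $j$ in a chain, then $x_i-x_j=\ell(i,j)$, so $Z_i>Z_j$ on $\calE$. On $\calE$ we also have $|\omega^S(y)-1|\le\lambda d\sqrt L=1$ and $Z_\top-Z_\bot\in[\frac12,\frac32]$.

The event $\calE$ is invariant under $\zeta\mapsto-\zeta$. Therefore $\E[\omega^S(y)\mid\calE]=1$ and $\E[Z_\top-Z_\bot\mid\calE]=1$. Rejection sampling gives \eqref{eq:play} up to a normalizing constant, and the last identity shows that this constant is $1$.
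\end{proof}

For $i\in V$, define the linear function
\[
B^i(\mu')=\sum_{\rho\in\calR}\frac1\rho\sum_{k\in V}K_\rho(i,k)\,\ell_{\mu'}(i,k),
\]
where $K_\rho$ is computed from $\mu$. When $\mu=\mu_t$, differentiating $\Phi_t$ shows that $B_t=110\,\alpha d\sum_iw_t(i)B^i$. The next lemma bounds the variance on an unknown set of pairs by quantities attached to single coordinates.

\begin{lemma}[Bonus]\label{lem:bonus}
We have $B^i(\mu)\le L^2$ for all $i$. For every assignment $y$ and every $|U|\le2s$,
\[
\Gamma^U(y)\le d^2+55d\sum_{i\in V_U}B^i(y).
\]
\end{lemma}

\begin{proof}
Since $\ell(i,k)/\rho\le-\log K_\rho(i,k)$, each scale contributes to $B^i(\mu)$ at most the entropy of $K_\rho(i,\cdot)$. This entropy is at most $\log|V|\le L$.

Next, given $i\ne j$, choose $\rho\in\calR$ with $\ell(i,j)/2\le\rho\le\ell(i,j)$. Write $v=v(y)$. By \eqref{eq:K},
\[
\frac{|v_i-v_j|}{\ell(i,j)}\le\frac1\rho\sum_kK_\rho(i,k)\big(|v_i-v_k|+|v_j-v_k|\big)\le e^4\big(B^i(y)+B^j(y)\big).
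\]
Sum over the pairs in $V_U$ and use $e^4<55$.
\end{proof}

For a submodular $f:[\Act]^N\to[0,1]$ and a set $S$ of size $s$, define the surrogate
\[
\wt f^S(y)=\E\big[\omega^S(y)\langle g^f(Z),v(y)\rangle\ \big|\ \calE\big].
\]
The next lemma is the central step. The surrogate never exceeds $f$. Yet if $S$ is a correct neighborhood, its average under $\mu$ covers the expected loss of the learner up to $\tau$.

\begin{lemma}[Surrogate]\label{lem:surrogate}
For all $S$ and $y$, we have $\wt f^S(y)\le f(y)$. If $f$ depends only on $S$, then
\[
\E_{\rm play}f(a(Z,\theta))\le\E_{y\sim\mu_S}\wt f^S(y)+\tau .
\]
\end{lemma}

\begin{proof}
The first claim follows from Proposition~\ref{prop}(a) and Lemma~\ref{lem:field}(c).

For the second, restrict all vectors to $V_S$, and let $\E_y$ and $\P_y$ refer to $y\sim\mu_S$. Put
\[
H=\E_y\big[(\omega^S(y)-1)\,v(y)\big]-\xi .
\]
This vector is linear in $\zeta$. Since $\E_yv(y)=x$, we have $\E_y[\omega^S(y)v(y)]=Z+H$. By \eqref{eq:greedy} and \eqref{eq:play},
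\begin{equation}\label{eq:H}
\E_y\wt f^S(y)=\E_{\rm play}f(a(Z,\theta))+\E\big[\langle g^f(Z),H\rangle\mid\calE\big].
\end{equation}

We verify the covariance condition of Proposition~\ref{prop}(b). Fix $y$, and write $v=v(y)$ and $\rho=\rho_S(y)$. Then
\[
\Cov(\omega^S(y),\xi_i)=\lambda\sigma\rho\sum_{k\in V_S}v_kC_\rho(k,i).
\]
If $v_i=1$, the sum is at least $1$. If $v_i=0$, every $k$ with $v_k=1$ has $\ell(k,i)\ge\Delta_S(y)\ge2L\rho$, so the sum is at most $\frac12$ by Lemma~\ref{lem:field}(a). Since $\rho\ge\Delta_S(y)/(4L)$, we get
\begin{equation}\label{eq:cov}
(v_i-v_j)\,\Cov(\omega^S(y),\xi_i-\xi_j)\ge\frac{\lambda\sigma}{8L}\,\Delta_S(y)\,|v_i-v_j| .
\end{equation}

Next we show that $\Delta_S(y)$ is rarely small. For $u>0$, take a spanning forest of the graph on $V_S$ whose edges are the pairs at distance at most $u$. If $\Delta_S(y)\le u$, then $y$ cuts an edge of this forest. By the definition of $\ell$, each such edge is cut with probability at most $u$. Hence $\P_y(\Delta_S(y)\le u)\le du$. Taking $u=\ell(i,j)/(2d)$ gives
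\[
\E_y\big[\Delta_S(y)\,|v_i(y)-v_j(y)|\big]\ge u\big(\ell(i,j)-du\big)=\frac{\ell(i,j)^2}{4d}.
\]
Combining this with \eqref{eq:cov}, Lemma~\ref{lem:field}(b) and the choice of $\sigma$, we obtain
\[
\Cov(H_i-H_j,\xi_i-\xi_j)\ge\Big(\frac{\lambda\sigma}{32dL}-\sigma^2L\Big)\ell(i,j)^2=0 .
\]
Proposition~\ref{prop}(b) now gives $\E\langle g^f(Z),H\rangle\ge0$.

It remains to condition on $\calE$. Each $H_i$ has standard deviation at most $\lambda d+\sigma\le2$, and $\|g^f\|_\infty\le d$. By Cauchy--Schwarz, the event $\calE^c$ contributes at most $2d^2\sqrt{\varepsilon_0}$ to the last expectation. So the final term of \eqref{eq:H} is at least $-4d^2\sqrt{\varepsilon_0}\ge-\tau$.
\end{proof}

\begin{lemma}[Variance and bias]\label{lem:bias}
For $|U|\le2s$ and every $y$, we have $\E_{\rm play}\phi^U(y)^2\le\kappa\Gamma^U(y)$. If $f$ depends only on $U$, then for every $S$,
\[
\big|\E_{\rm play}\big[f(a(Z,\theta))\,\omega^S(y)\,\phi^U(y)\big]-\wt f^S(y)\big|\le2\tau\kappa\Gamma^U(y).
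\]
\end{lemma}

\begin{proof}
Write $v=v(y)$ and
\[
M=\sum_{\{i,j\}\subseteq V_U}\frac{|v_i-v_j|}{|Z_i-Z_j|+\tau}.
\]
On $\calE$ we have $|Z_i-Z_j|\le2$. By Lemma~\ref{lem:field}(b), the density of $Z_i-Z_j$ is at most $2L/(\sigma\ell(i,j))$. Since $\P(\calE)\ge\frac12$,
\[
\E\Big[\frac1{|Z_i-Z_j|+\tau}\ \Big|\ \calE\Big]\le\frac{8L\log(1+2/\tau)}{\sigma\ell(i,j)}\le\frac\kappa{\ell(i,j)} .
\]
Thus $\E[M\mid\calE]\le\kappa\Gamma^U(y)$.

Let $u_k$ be the length of the $k$th gap of $V_U$. On that gap, $\phi^U(y)=(v_{i_k}-v_{i_{k+1}})/(u_k+\tau)$. Integrating over $\theta\in[Z_\bot,Z_\top)$ gives $\int\phi^U(y)^2\,d\theta\le M$, and
\[
\Big|\int f(a(Z,\theta))\,\phi^U(y)\,d\theta-\langle g^f(Z),v\rangle\Big|=\Big|\sum_kf_k\,(v_{i_k}-v_{i_{k+1}})\frac{\tau}{u_k+\tau}\Big|\le\tau M .
\]
Both claims follow from \eqref{eq:play}, because $\omega^S(y)$ lies in $[0,2]$ and does not depend on $\theta$.
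\end{proof}

We now pass from one round to many.

\begin{lemma}[Concentration]\label{lem:conc}
Let $P_t$ and $W_t$ be determined before the noise of round $t$ is drawn, with $|P_t|,|W_t|\le7/\tau$. For a fixed unit $n$ and interval $I\subseteq[T]$, with probability at least $1-e^{-sL}$,
\[
\sum_{t\in I}(P_t+\epsilon_{nt}W_t)\le\sum_{t\in I}\Big(\E_tP_t+\frac\tau7\,\E_t[P_t^2+W_t^2]\Big)+\beta .
\]
\end{lemma}

\begin{proof}
Let $\nu=\tau/14$ and $z=\nu P_t+\nu^2W_t^2/2$, so that $|z|\le1$. Assumption~\ref{ass:noise} and the inequality $e^z\le1+z+z^2$ give
\[
\E_te^{\nu(P_t+\epsilon_{nt}W_t)}\le\E_te^z\le\exp\big(\nu\E_tP_t+2\nu^2\E_t[P_t^2+W_t^2]\big).
\]
Apply Markov's inequality to the resulting supermartingale, and note that $\nu\beta=sL$.
\end{proof}

Let $Y_t=N^{-1}\sum_{n,S}q_{nt}(S)\,\E_{y\sim\mu_{t,S}}\phi^S_t(y)^2$.

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-\delta$, all of the following hold.
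\begin{enumerate}[label=(\alph*),leftmargin=*]
\item No candidate $S\supseteq\calN(n)$ is ever deleted from the list of unit $n$.
\item For all $n$, all $|S|=s$, all $y$ and all intervals $I$, with $U=S\cup\calN(n)$,
\[
\sum_{t\in I}\big(f_{nt}(a_t)-f_{nt}(y)\big)\le\sum_{t\in I}\big(X_{nt}-\wh f^{S,U}_{nt}(y)+\alpha\Gamma^U_t(y)\big)+\beta .
\]
\item $|X_{nt}|\le2\sqrt L$ for all $n$ and $t$, and $\sum_tY_t\le3\kappa d^2T+L/\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $n$, sets $S\subseteq U$, and $y\in[\Act]^U$. Write $f=f_{nt}$ and $\Gamma=\Gamma^U_t(y)$, and drop the subscript $t$ from $\omega$ and $\phi$. Note that $\Gamma^S_t(y)\le\Gamma$. By the definition of $\ell$,
\begin{equation}\label{eq:avgGamma}
\E_{y'\sim\mu_{t,S}}\Gamma^S_t(y')=d^2+\binom{|V_S|}2\le\tfrac32d^2\le\tfrac32\Gamma .
\end{equation}

For (a), suppose $S\supseteq\calN(n)$. Then $\Lambda^{S,U}_{nt}(y)=f(a_t)W-\epsilon_{nt}W$, where
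\[
W=1-\E_{y'\sim\mu_{t,S}}\big[\omega^S(y')\phi^S(y')\big]+\omega^S(y)\phi^S(y)-\omega^S(y)\phi^U(y),\qquad |W|\le7/\tau .
\]
By Lemmas~\ref{lem:surrogate} and~\ref{lem:bias} and by \eqref{eq:avgGamma}, the first two terms of $W$ contribute at most $\tau+3\tau\kappa\Gamma$ to $\E_t[f(a_t)W]$. The last two contribute at most $4\tau\kappa\Gamma$, because both estimate $\wt f^S(y)$. Moreover, $\E_tW^2\le4(1+6\kappa\Gamma+4\kappa\Gamma+4\kappa\Gamma)\le60\kappa\Gamma$. So each summand on the right side of Lemma~\ref{lem:conc} is at most $(8+\frac{120}7)\tau\kappa\Gamma\le\alpha\Gamma$.

For (b), suppose $U=S\cup\calN(n)$. Then $f(a_t)-f(y)-X_{nt}+\wh f^{S,U}_{nt}(y)=P+\epsilon_{nt}W$, where now
\[
P=f(a_t)\,\omega^S(y)\phi^U(y)-f(y),\qquad W=1-\omega^S(y)\phi^U(y).
\]
The same two lemmas give $\E_tP\le2\tau\kappa\Gamma$ and $\E_tP^2,\E_tW^2\le10\kappa\Gamma$. Again each summand in Lemma~\ref{lem:conc} is at most $\alpha\Gamma$.

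There are at most $(2N\Act T)^{3s}$ tuples $(n,S,U,y,I)$ with $y\in[\Act]^U$. A union bound shows that (a) or (b) fails with probability at most $2(2N\Act T)^{3s}e^{-sL}$.

For (c), some $|\epsilon_{nt}|$ exceeds $\sqrt L$ with probability at most $2NTe^{-L/2}$. Next, $\tau^2Y_t\in[0,1]$, and $\E_tY_t\le\frac32\kappa d^2$ by Lemma~\ref{lem:bias} and \eqref{eq:avgGamma}. Since $e^z\le1+2z$ on $[0,1]$, we get $\E_te^{\tau^2Y_t}\le e^{3\tau^2\kappa d^2}$. By Markov's inequality, the bound on $\sum_tY_t$ fails with probability at most $e^{-L}$. The failure probabilities sum to at most $\delta$ by \eqref{eq:L}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}

We work on the event of Lemma~\ref{lem:good}. By part (a), no list is ever empty, so $\sum_Sq_{nt}(S)=1$.

\emph{Step 1: surviving candidates account for the regret.}
Fix $n$, $S$ and $y$, and let $U=S\cup\calN(n)$. Let $I$ be an interval with $S\in\calS_{nt}$ for all $t\in I$. The candidate $S$ passed the test on $I$ with its last round removed. In that last round, $|\Lambda^{S,U}_{nt}(y)|\le14\sqrt L/\tau\le\beta$. Hence $\sum_{t\in I}(\Lambda^{S,U}_{nt}(y)-\alpha\Gamma^U_t(y))\le2\beta$. Together with Lemma~\ref{lem:good}(b), this gives
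\begin{equation}\label{eq:interval}
\sum_{t\in I}\big(f_{nt}(a_t)-f_{nt}(y)\big)\le\sum_{t\in I}\big(\wh f^S_{nt}(\mu_t)-\wh f^S_{nt}(y)+2\alpha\Gamma^U_t(y)\big)+3\beta .
\end{equation}

\emph{Step 2: averaging over candidates.}
The weight $q_{nt}(S)$ is nondecreasing in $t$ until $S$ is deleted, and is zero afterwards. So for each $b>0$, the set $\{t:q_{nt}(S)>b\}$ is an interval to which \eqref{eq:interval} applies.

Order the candidates of unit $n$ by decreasing lifetime. While the $j$th is in the list, the list has at least $j$ members. Therefore
\begin{equation}\label{eq:qbar}
\sum_S\bar q_{nT}(S)\le\sum_{j\le N^s}\frac1j\le sL .
\end{equation}
Integrate \eqref{eq:interval} over $b\in(0,\bar q_{nT}(S))$ and sum over $S$ and $n$. The result is
\[
N\,\Reg_T(y)\le\sum_t\Big(c_t(\mu_t)-c_t(y)+2\alpha\sum_{n,S}q_{nt}(S)\,\Gamma_t^{S\cup\calN(n)}(y)\Big)+3\beta sLN .
\]

\emph{Step 3: the bonus covers the hidden graph.}
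By Assumption~\ref{ass:infl} and the definition of $w_t$, every $i\in V$ satisfies
\[
\sum_{n,S}q_{nt}(S)\,\one\{i\in V_{S\cup\calN(n)}\}\le w_t(i).
\]
Lemma~\ref{lem:bonus} therefore gives, for every assignment $y$,
\begin{equation}\label{eq:main}
N\,\Reg_T(y)\le\sum_t\big(c_t(\mu_t)-c_t(y)+B_t(y)\big)+2\alpha d^2NT+3\beta sLN .
\end{equation}
Let $\mu^*\in\calM$ be the mixture that puts weight $1-1/T$ on a best assignment in hindsight and weight $1/T$ on $\mathcal U$. Average \eqref{eq:main} over $y\sim\mu^*$. The left side becomes at least $N(\Reg_T-1)$. On the right side, $y$ is replaced by $\mu^*$.

\emph{Step 4: the regret of the optimizer.}
Since $-B_t$ is the gradient of $\Phi_t$ at $\mu_t$, first-order optimality shows that $\mu_t$ also minimizes $\sum_{u<t}c_u-\sum_{u\le t}B_u+\Psi_t/\eta$ over $\calM$. So Lemma~\ref{lem:ftrl} applies. We bound its three terms.

First, \eqref{eq:qbar} gives $\Psi_T(\mu^*)\le NsL\cdot s\log\Act\le Ns^2L^2$.

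Second, $\sum_iw_t(i)\le2\Act N(D+s)$. By Lemma~\ref{lem:bonus}, $B_t(\mu_t)\le220\,\alpha d\Act N(D+s)L^2$.

Third, $|\wh f^S_{nt}(y)|\le4\sqrt L\,|\phi^S_t(y)|\le1/\eta$. For any $\mu$, the Donsker--Varadhan inequality and $e^{-z}\le1-z+z^2$ for $|z|\le1$ give
\[
\wh f^S_{nt}(\mu_t)-\wh f^S_{nt}(\mu)-\frac{\KL(\mu_S\|\mu_{t,S})}\eta\le\eta\,\E_{y\sim\mu_{t,S}}\wh f^S_{nt}(y)^2 .
\]
Since $\bar q_{nt}\ge q_{nt}$, it follows that $\mathrm{st}_t\le16\eta LNY_t$.

Combining these bounds with \eqref{eq:main} and Lemma~\ref{lem:good}(c), we obtain
\begin{align*}
\Reg_T&\le1+2\alpha d^2T+3\beta sL+\frac{s^2L^2}\eta+220\,\alpha d\Act(D+s)L^2T+16\eta L\Big(3\kappa d^2T+\frac L{\tau^2}\Big)\\
&=O\Big(\frac{s^2L^{5/2}}\tau+\tau Ts^3\Act^4(D+s)L^{13/2}\Big).
\end{align*}
Here we used $\kappa=256d^2L^{9/2}$ and $d=2s\Act$. For our choice of $\tau$, both terms equal $s^{5/2}\Act^2L^{9/2}\sqrt{(D+s)T}$. \qed

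\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Set
\[
b=\min\{D-1,\lfloor T^{1/3}\rfloor\},\qquad \varepsilon=\sqrt{b/T},\qquad h=\lfloor T/(2b)\rfloor,\qquad k=\lfloor N/(4b)\rfloor .
\]
Then $b\varepsilon\le1$, $h\varepsilon^2\le\frac12$ and $k\ge N/(8b)$. We call a unit \emph{treated} when it receives action $2$.

\emph{The random instance.}
Fix $k$ disjoint groups of $2b$ units each, and call the remaining units the pool. Draw disjoint $b$-subsets $F_1,\dots,F_k$ of the pool uniformly at random. Independently, each group has no influencer with probability $\frac12$. Otherwise one of its members, chosen uniformly, is its influencer.

Every group member $j$ has reward $1-\frac{b\varepsilon}2\one\{a_j=2\}$. If $j$ is the influencer of group $g$, each unit in $F_g$ has reward $\varepsilon\one\{a_j=2\}$. All other rewards are zero. Each reward depends on at most one unit other than its owner, and each unit belongs to at most $b+1\le D$ neighborhoods.

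Let $T_j$ be the number of rounds in which $j$ is treated. An influencer $j$ contributes $\frac{b\varepsilon}2(T-T_j)$ to $N\,\Reg_T$, and any other group member contributes $\frac{b\varepsilon}2T_j$.

\emph{Influencers are hard to detect.}
Fix a group $g$, and condition on the influencers and the sets $F_{g'}$ of all other groups. Then $F_g$ is a uniform $b$-subset of the $N'$ unused pool units, where $N'\ge N-3kb\ge2b^2$. Let $\P_0$ be the law of the interaction when $g$ has no influencer. Let $\P_j$ be the law, averaged over $F_g$, when its influencer is $j$.

Draw in advance a table whose $u$th row holds the observations of these $N'$ units at the $u$th treatment of $j$. The event $\{T_j>h\}$ is determined by the first $h$ rows and by independent randomness that has the same law under $\P_0$ and $\P_j$. For those rows, the usual second-moment computation for sparse Gaussian mixtures \cite{baraud} gives
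\[
1+\chi^2=\E\,e^{h\varepsilon^2|F\cap F'|}\le\Big(1+(e^{1/2}-1)\frac b{N'}\Big)^b\le e^{1/2}.
\]
Here $F$ and $F'$ are independent copies of $F_g$. The first inequality holds because the moment generating function of a hypergeometric variable is at most that of the corresponding binomial \cite[Theorem~4]{hoeffding}. The total variation distance between the two laws of these rows is at most $\frac12\sqrt{\chi^2}\le\frac12$. Hence
\[
\P_0(T_j>h)+\P_j(T_j\le h)\ge\tfrac12 .
\]

\emph{Summing the regret.}
If $T_j>h$, then $T_j\ge T/(2b)$. If $T_j\le h$, then $T-T_j\ge T/2$. So the expected contribution of group $g$ to $N\,\Reg_T$ is at least
\[
\frac{b\varepsilon}2\sum_{j\in g}\Big(\frac12\cdot\frac T{2b}\,\P_0(T_j>h)+\frac1{4b}\cdot\frac T2\,\P_j(T_j\le h)\Big)\ge\frac{b\varepsilon T}{16}.
\]
Summing over the groups shows that the expected regret on the random instance is at least $kb\varepsilon T/(16N)\ge\sqrt{bT}/128$. Some instance has at least this expected regret. The theorem follows because $b\ge\frac12\min\{D,T^{1/3}\}$. \qed

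\end{document}
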